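# A Midpoint Inequality in Convex Bilevel Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the necessary optimality conditions of Dempe, Dutta and Mordukhovich for partially calm optimistic bilevel programs with fully convex data and a Slater point. One midpoint inequality reduces the problem to an ordinary convex program, and the optimal value function is never differentiated. The original statement needs a correction, since it can fail on the boundary of the domain of the value function. We prove it in the interior of this domain and, more generally, whenever the lower-level problem has a Lagrange multiplier. The latter condition is also necessary. No compactness assumption is needed.

## 1 Introduction

This paper concerns first-order conditions for optimistic bilevel programs. Given a parameter $x\in\mathbb R^n$, the lower-level problem is
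$$\min_y f(x,y)\quad\text{subject to}\quad y\in K(x)\subseteq\mathbb R^m .$$
Write $S(x)$ for its solution set and $\varphi(x)$ for its infimum, with $\varphi(x)=+\infty$ if $K(x)=\emptyset$. The optimistic bilevel program (BPO) is
$$\min_{x,y}F(x,y)\quad\text{subject to}\quad x\in X,\ \ y\in S(x).$$
Following Outrata [8] and Ye and Zhu [13], one can express $y\in S(x)$ by the constraints $y\in K(x)$ and $f(x,y)\le\varphi(x)$. The difficulty is that $\varphi$ is given only implicitly, and that the last constraint need not be convex even when all the data are.

Dempe, Dutta and Mordukhovich [1, Theorem 4.2] stated multiplier conditions for the fully convex case under partial calmness, compactness and a Slater condition. We regard this as the main theorem of [1]. Its proof combines exact penalization, the Lipschitz continuity of $\varphi$, a multiplier rule for nonconvex Lipschitz programs, a symmetry property of the basic subdifferential, and an estimate of $\partial\varphi$. Related results appear in [2], [3] and [11].

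The shortest earlier route that we know uses differences of convex functions, as in Dinh, Mordukhovich and Nghia [4]; see also [6, Section 9] and [12]. There one shows that $\varphi$ is convex, takes a subgradient of $\varphi$, and linearizes $\varphi$ in the penalized problem. One then applies a multiplier rule, and finally expresses the chosen subgradient through the data by a formula for $\partial\varphi$.

We keep from that approach the idea of majorizing the penalty by a convex function, but we write the majorant directly in terms of the data. Let $\tilde y\in S(\bar x)$, and let $L$ be the lower-level Lagrangian formed with a Lagrange multiplier at $(\bar x,\tilde y)$. Convexity of $L$ at a midpoint gives
$$\varphi(x)\ \ge\ 2\varphi(\bar x)-L(2\bar x-x,\tilde y).\tag{1}$$
Once $\varphi$ is replaced by the right-hand side, the required conditions are exactly the Karush–Kuhn–Tucker conditions of a convex program. We use no convexity, continuity or subgradient of $\varphi$, and no calculus for nonconvex functions.

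The two ingredients of (1) are classical. One is weak duality, which is applied to bilevel programs in [7], for example. The other is the reflection $x\mapsto2\bar x-x$, familiar from the proof that a convex function bounded above is continuous. We know of no earlier derivation of bilevel optimality conditions from (1).

Theorem 4.2 of [1] cannot be proved literally as printed, because Example 3.1 below refutes it. Its proof takes $\varphi$ to be Lipschitz near $\bar x$. This presupposes that $K(x)\ne\emptyset$ for all $x$ near $\bar x$, which the stated hypotheses do not ensure. We prove the theorem under this tacit assumption, and also in every other case in which its conclusion is true.

Section 2 collects the few tools we need. Section 3 contains the new proof and the counterexample. For completeness, Section 4 proves the general result of [1] for partially convex lower-level problems, under the local closedness that it requires. There the method is classical and we claim no simplification.

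## 2 Tools from Convex Analysis

All convex functions in this section are finite on $\mathbb R^d$. The symbol $\partial$ denotes the subdifferential of convex analysis, and $\partial_x,\partial_y$ denote partial subdifferentials. We quote three textbook facts from [9, Sections 10, 11 and 23].

- A finite convex function is continuous.
- If a nonempty open convex set $A$ misses the origin, then some $\mu\neq0$ satisfies $\langle\mu,t\rangle\ge0$ for all $t\in A$.
- The sum rule $\partial\big(\sum_j\alpha_j\theta_j\big)(z)=\sum_j\alpha_j\partial\theta_j(z)$ holds for finitely many finite convex functions $\theta_j$ and numbers $\alpha_j\ge0$.

By the definition of a subgradient, $\bar z$ minimizes $\theta$ if and only if $0\in\partial\theta(\bar z)$, and
$$\partial\big[\theta(2\bar z-\cdot)\big](\bar z)=-\partial\theta(\bar z).\tag{2}$$
We also need the classical multiplier rule under Slater's condition (see [9, Section 28]). Its usual proof is included.

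**Lemma 2.1** *Let $\theta,c_1,\dots,c_p:\mathbb R^d\to\mathbb R$ be convex, and suppose that some $\hat z$ satisfies $c_i(\hat z)<0$ for all $i$. Let $\bar z$ be a local minimizer of $\theta$ subject to $c_i\le0$, $i=1,\dots,p$. Then there are $\mu_i\ge0$ with $\mu_ic_i(\bar z)=0$ such that $\bar z$ minimizes $\theta+\sum_i\mu_ic_i$ on $\mathbb R^d$.*

**Proof:** By convexity $\bar z$ is a global solution. Hence the nonempty open convex set
$$A=\{(t_0,\dots,t_p):\ \text{some } z \text{ satisfies } \theta(z)-\theta(\bar z)<t_0\text{ and } c_i(z)<t_i \text{ for all } i\}$$
misses the origin. Choose $(\mu_0,\dots,\mu_p)\ne0$ with $\sum_{i=0}^p\mu_it_i\ge0$ on $A$. Increasing a coordinate keeps a point in $A$, so all $\mu_i\ge0$. Letting the $t_i$ decrease to their bounds gives
$$\mu_0\big(\theta(z)-\theta(\bar z)\big)+\sum_{i=1}^p\mu_ic_i(z)\ge0\quad\text{for all }z .$$
Taking $z=\hat z$ excludes $\mu_0=0$, so we may scale to $\mu_0=1$. Taking $z=\bar z$ gives $\mu_ic_i(\bar z)=0$ for each $i$. The displayed inequality is now the asserted minimality. □

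## 3 Fully convex lower-level problems

In this section $X=\mathbb R^n$ and $K(x)=\{y:\ g_i(x,y)\le0,\ i=1,\dots,p\}$. Thus (BPO) becomes problem (VPO):
$$\min_{x,y}F(x,y)\quad\text{subject to}\quad f(x,y)\le\varphi(x),\ \ y\in K(x).$$
As in [13] and [1], this problem is *partially calm* at $(\bar x,\bar y)$ with constant $M>0$ if there is a neighborhood $D$ of $(\bar x,\bar y,0)$ such that
$$F(x,y)+M|u|\ge F(\bar x,\bar y)\quad\text{whenever }(x,y,u)\in D,\ \ y\in K(x),\ \ u=\varphi(x)-f(x,y).\tag{3}$$
For $\tilde y\in S(\bar x)$, let $\Lambda(\bar x,\tilde y)$ be the set of lower-level multipliers. These are the vectors $(\lambda_1,\dots,\lambda_p)$ with
$$0\in\partial_yf(\bar x,\tilde y)+\sum_{i=1}^p\lambda_i\partial_yg_i(\bar x,\tilde y),\qquad\lambda_i\ge0,\quad\lambda_ig_i(\bar x,\tilde y)=0,\quad i=1,\dots,p.\tag{4}$$

**Theorem 3.1** *Suppose that*

*i) $F,f,g_1,\dots,g_p:\mathbb R^n\times\mathbb R^m\to\mathbb R$ are convex;*

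*ii) some $(\hat x,\hat y)$ satisfies $g_i(\hat x,\hat y)<0$ for all $i$;*

*iii) $(\bar x,\bar y)$ is a local solution of (VPO) at which partial calmness holds with constant $M$.*

*Put $\lambda=M$, and let $\tilde y\in S(\bar x)$ be arbitrary, for instance $\tilde y=\bar y$.*

*(a) For every $(\lambda_1,\dots,\lambda_p)\in\Lambda(\bar x,\tilde y)$ there are $\mu_1,\dots,\mu_p$ such that*
$$0\in\partial_xF(\bar x,\bar y)+\lambda\big(\partial_xf(\bar x,\bar y)-\partial_xf(\bar x,\tilde y)\big)+\sum_{i=1}^p\big(\mu_i\partial_xg_i(\bar x,\bar y)-\lambda\lambda_i\partial_xg_i(\bar x,\tilde y)\big),\tag{5}$$
$$0\in\partial_yF(\bar x,\bar y)+\lambda\partial_yf(\bar x,\bar y)+\sum_{i=1}^p\mu_i\partial_yg_i(\bar x,\bar y),\tag{6}$$
$$\mu_i\ge0,\quad\mu_ig_i(\bar x,\bar y)=0,\quad i=1,\dots,p.\tag{7}$$

*(b) If $K(x)\ne\emptyset$ for all $x$ near $\bar x$, then $\Lambda(\bar x,\tilde y)\neq\emptyset$.*

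**Proof:** (a) Put $L=f+\sum_i\lambda_ig_i$. By (4), $\tilde y$ minimizes $L(\bar x,\cdot)$ on $\mathbb R^m$, and the minimum is $f(\bar x,\tilde y)=\varphi(\bar x)$. For every $x$ and every $y'\in K(x)$, convexity of $L$ therefore gives
$$f(x,y')+L(2\bar x-x,\tilde y)\ \ge\ L(x,y')+L(2\bar x-x,\tilde y)\ \ge\ 2L\Big(\bar x,\frac{y'+\tilde y}2\Big)\ \ge\ 2\varphi(\bar x).$$
Taking the infimum over $y'$ proves (1). Hence for all $y\in K(x)$,
$$0\ \le\ f(x,y)-\varphi(x)\ \le\ h(x,y):=f(x,y)+L(2\bar x-x,\tilde y)-2\varphi(\bar x).$$

The function $h$ is convex and continuous, and $h(\bar x,\bar y)=0$. So if $y\in K(x)$ and $(x,y)$ is close enough to $(\bar x,\bar y)$, then $u=\varphi(x)-f(x,y)$ satisfies $|u|\le h(x,y)$ and $(x,y,u)\in D$. By (3), the point $(\bar x,\bar y)$ is a local solution of the convex program
$$\min_{x,y}\ F(x,y)+\lambda h(x,y)\quad\text{subject to}\quad g_i(x,y)\le0,\quad i=1,\dots,p.$$

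Lemma 2.1 provides $\mu_i$ satisfying (7) such that $(\bar x,\bar y)$ is an unconstrained minimizer of
$$F(x,y)+\lambda f(x,y)+\lambda L(2\bar x-x,\tilde y)+\sum_{i=1}^p\mu_ig_i(x,y).$$
Fixing $y=\bar y$ and using the sum rule and (2), we obtain (5). Fixing $x=\bar x$, we obtain (6).

(b) Choose $t>0$ so small that $K(x')\neq\emptyset$ for $x'=\bar x+t(\bar x-\hat x)$, and pick $y'\in K(x')$. The point
$$\frac1{1+t}(x',y')+\frac t{1+t}(\hat x,\hat y)$$
has first component $\bar x$, and every $g_i$ is negative there by convexity. Thus Lemma 2.1 applies to the lower-level problem at $\bar x$, and the sum rule gives (4). □

The conclusion of [1, Theorem 4.2] is that (4)–(7) hold for some $\lambda>0$, some $\tilde y\in S(\bar x)$ and some $\lambda_i,\mu_i$. Its hypotheses are i)–iii) and the boundedness of the graph of $K$. Theorem 3.1 covers every instance in which this conclusion is true, as the next statement records.

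**Corollary 3.1** *Under i)–iii), the conclusion of [1, Theorem 4.2] holds if and only if $\Lambda(\bar x,\tilde y)\ne\emptyset$ for some $\tilde y\in S(\bar x)$. In particular, it holds with $\tilde y=\bar y$ whenever $K(x)\ne\emptyset$ for all $x$ near $\bar x$.*

**Proof:** The condition is necessary because (4) is part of the conclusion. The remaining assertions follow from Theorem 3.1. □

The printed hypotheses do not imply this condition.

**Example 3.1** Let $n=m=p=1$ and
$$F(x,y)=-x,\qquad f(x,y)=y,\qquad g_1(x,y)=x^2+y^2-1 .$$
The data are convex, the graph of $K$ is the closed unit disc, and $g_1(0,0)<0$. Since $K(1)=S(1)=\{0\}$, the point $(\bar x,\bar y)=(1,0)$ is feasible for (VPO). It minimizes $F$ on the whole disc, so it is optimal and (3) holds for every $M>0$. All hypotheses of [1, Theorem 4.2] are therefore met. But necessarily $\tilde y=0$, and the inclusion in (4) reads $0=1+\lambda_1\cdot0$, which is false.

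**Remark 3.1** The assumption $\partial\varphi(\bar x)\ne\emptyset$, on which the linearization approach rests, is also covered. If $v\in\partial\varphi(\bar x)$, then $(\bar x,\bar y)$ minimizes $f(x,y)-\langle v,x\rangle$ on the graph of $K$. Applying Lemma 2.1 and fixing $x=\bar x$ shows that $\Lambda(\bar x,\bar y)\neq\emptyset$.

**Remark 3.2** Suppose in Theorem 3.1 that $f$ and the $g_i$ are differentiable and that $\Lambda(\bar x,\bar y)\neq\emptyset$. With $\tilde y=\bar y$, the terms containing $f$ cancel in (5), which becomes
$$0\in\partial_xF(\bar x,\bar y)+\sum_{i=1}^p(\mu_i-\lambda\lambda_i)\nabla_xg_i(\bar x,\bar y).$$
This gives the optimality conditions of [1, Corollary 4.1] without inner semicontinuity of $S$. That full convexity permits the choice $\tilde y=\bar y$ is known; compare [3, Theorem 3.3].

## 4 Partially convex lower-level problems

The other general result of [1], its Theorem 3.5, is obtained there by substitution into an abstract multiplier rule. We prove it directly by the quadratic penalty argument of McShane [5] and Rockafellar [10].

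A vector $v$ is a *regular normal* to a set $C$ at $c\in C$ if $\langle v,c'-c\rangle\le o(\|c'-c\|)$ for $c'\in C$. The *basic normal cone* $N_C(c)$ consists of the limits of regular normals at points of $C$ tending to $c$. If $c$ locally minimizes a differentiable function $P$ on $C$, then $-\nabla P(c)$ is a regular normal by definition.

Let $F$ be of class $C^1$ and $f$ of class $C^2$. Let $f(x,\cdot)$ be convex for $x\in X$, and let each $K(x)$ be closed and convex. Put
$$G=\nabla_yf,\qquad\Omega=\{(x,y,v):\ y\in K(x),\ v\in N_{K(x)}(y)\}.$$
For $x\in X$ we then have $y\in S(x)$ if and only if $(x,y,-G(x,y))\in\Omega$.

**Theorem 4.1** *Let $(\bar x,\bar y)$ be a local solution of (BPO), and put $\bar q=(\bar x,\bar y,-G(\bar x,\bar y))$. Suppose that $X$ is closed near $\bar x$ and that $\Omega$ is closed near $\bar q$. Define*
$$T_{x,y}(u,w,z,\gamma)=\big(u-\nabla_xG(x,y)^Tz+\gamma,\ \ w-\nabla_yG(x,y)^Tz\big).$$
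*Assume that every $(u,w,z,\gamma)\in N_\Omega(\bar q)\times N_X(\bar x)$ in the kernel of $T_{\bar x,\bar y}$ has $(u,w,z)=0$. Then some $\xi\in N_\Omega(\bar q)\times N_X(\bar x)$ satisfies $T_{\bar x,\bar y}\,\xi=-\nabla F(\bar x,\bar y)$.*

**Proof:** Take a closed ball $B$ centered at $(\bar q,\bar x)$, so small that $(\Omega\times X)\cap B$ is compact and that $(\bar x,\bar y)$ is optimal among the feasible pairs in the $(x,y)$-projection of $B$. Let $c_k=(x_k,y_k,v_k,a_k)$ minimize
$$P_k(x,y,v,a)=F(x,y)+\|(x,y)-(\bar x,\bar y)\|^2+\frac k2\Big(\|v+G(x,y)\|^2+\|x-a\|^2\Big)$$
on this compact set. Then $P_k(c_k)\le P_k(\bar q,\bar x)=F(\bar x,\bar y)$. Hence every cluster point $(x,y,v,a)$ of $(c_k)$ satisfies $v=-G(x,y)$, $x=a$, and
$$F(x,y)+\|(x,y)-(\bar x,\bar y)\|^2\le F(\bar x,\bar y).$$
Such a pair $(x,y)$ is feasible, so it equals $(\bar x,\bar y)$. Thus $c_k\to(\bar q,\bar x)$.

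For large $k$ the point $c_k$ is interior to $B$. Write $\xi_k=(u_k,w_k,z_k,\gamma_k)=-\nabla P_k(c_k)$. Then $(u_k,w_k,z_k)$ is a regular normal to $\Omega$ at $(x_k,y_k,v_k)$, and $\gamma_k$ is a regular normal to $X$ at $a_k$. Differentiation gives $z_k=-k(v_k+G(x_k,y_k))$, $\gamma_k=k(x_k-a_k)$, and
$$T_{x_k,y_k}\xi_k=-\nabla F(x_k,y_k)-2(x_k-\bar x,\ y_k-\bar y).\tag{8}$$

If $(\xi_k)$ were unbounded, dividing (8) by $\|\xi_k\|$ along a suitable subsequence would produce a unit vector $(u,w,z,\gamma)\in N_\Omega(\bar q)\times N_X(\bar x)$ in the kernel of $T_{\bar x,\bar y}$. By assumption $(u,w,z)=0$, and then $\gamma=0$ as well, a contradiction. So $(\xi_k)$ is bounded, and by (8) any of its cluster points serves as $\xi$. □

**Remark 4.1** Closedness is assumed in [1, Theorems 2.2 and 3.2] but is not repeated in [1, Theorem 3.5]. It cannot be omitted. Take $n=m=1$, $X=\{0\}$, $f=0$, $F(x,y)=y$ and $K(x)=\{\alpha(x)\}$, where $\alpha(0)=0$ and the graph of $\alpha$ is dense in $\mathbb R^2$. The only feasible point is $(0,0)$. Since $\Omega$ is dense in $\mathbb R^3$, we have $N_\Omega(\bar q)=\{0\}$. The qualification condition thus holds, while the second component of the conclusion reads $0=-1$.
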